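# Rotation and Variance Inflation in Gaussian–Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian–SVGD, i.e., Stein variational gradient descent with a bilinear kernel, moves $N$ particles in $\mathbb R^d$ by a common affine map. The orthogonal factor of this map has no effect on a Gaussian density, so it is absent from the mean-field theory. We ask what it does to finitely many particles, and show that it can ruin the output. For a family of strongly log-concave hierarchical targets, with condition number arbitrarily close to one, the particle cloud rotates until it is aligned with the sampling noise in its own third moments. The standard deviation of one coordinate, whose correct value is $1$, then converges to the solution of $\sigma-1/\sigma=(\mathsf c+o(1))\,d/\sqrt N$, where $\mathsf c$ is an explicit functional of the semicircle law. When $N\asymp d^2$, this coordinate stays accurate for a long time and goes wrong at time of order $\sqrt N$. We also prove a matching upper bound, with no logarithmic loss, for every smooth strongly log-concave target. Thus, for well-conditioned targets, $\Theta(d^2/\varepsilon^2)$ particles suffice to recover the whole optimal Gaussian to accuracy $\varepsilon$, and are needed in the worst case even for one marginal.

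## 1 Introduction

Many problems in Bayesian computation ask for the means and variances of a density
$$\rho^*(x)\propto e^{-V(x)},\qquad x\in\mathbb R^d,$$
given access to $\nabla V$. Gaussian variational inference (GVI) answers with the Gaussian $q^*=\mathcal N(\mu^*,\Sigma^*)$ that minimizes $\mathrm{KL}(\,\cdot\,\|\,\rho^*)$ (Opper and Archambeau, 2009). Algorithms that draw fresh samples at every step now have quantitative guarantees (Lambert et al., 2022; Diao et al., 2023).

Stein variational gradient descent (SVGD; Liu and Wang, 2016) instead draws $N$ particles once and moves them deterministically. Liu, Ghosal, Balasubramanian and Pillai (2023) connected the two approaches through bilinear kernels, and called the result Gaussian–SVGD. Their particle-based framework contains the Gaussian particle flow of Galy-Fajou et al. (2021), as well as the algorithm that performed best in their experiments. Its Hessian-free version estimates $\mathbb E[\nabla^2V]$ by
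$$\widehat\Gamma=\frac1N\sum_{i=1}^N\nabla V(x_i)(x_i-\mu)^\top\Sigma^{-1},\tag{1}$$
where $\mu$ and $\Sigma$ are the mean and covariance of the particles.

Liu et al. (2023) identify (1) with its transpose. This is exact under a Gaussian law, and also for quadratic $V$. Otherwise $\widehat\Gamma$ generally has a small antisymmetric part, which acts on the cloud as a torque. The mean-field dynamics has no restoring force against it, because the standard Gaussian is rotation invariant. This raises the question studied here:

*Where does the rotation of the cloud stop, and does it affect the variances that the algorithm reports?*

Existing results do not detect the rotation. For Gaussian targets, nondegenerate equilibria have exactly the right mean and covariance as soon as $N\ge d+1$ (Liu and Wang, 2018). In that case Liu et al. (2023) proved uniform in time propagation of chaos. Balasubramanian et al. (2026) strengthened this result and transferred it to other targets, using kernels adapted to the target. For non-Gaussian targets, the particle theorem of Liu et al. (2023) replaces (1) by an exact Gaussian expectation, which removes the torque. General finite-particle bounds for SVGD (Shi and Mackey, 2023; Banerjee et al., 2024) concern other kernels. Finally, radial kernels suffer variance collapse in high dimensions (Zhuo et al., 2018; Ba et al., 2022). Liu et al. (2023) saw no such defect in their simulations and suggested a high-dimensional analysis as future work.

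We make three contributions, summarized in Table 1.

- ***An exact inflation law:*** For a family of hierarchical Gaussian targets, we compute the limiting variance of the hyperparameter under the randomly initialized particle system (Theorem 4.1). The result holds for all four kernels of Liu et al. (2023). For $d\ll N\ll d^2$, the reported variance diverges like $d^2/N$, although the true variance is close to one.
- ***A matching upper bound:*** For every smooth strongly log-concave target and every $N\ge d+1$, the output is within $O(d/\sqrt N)$ of $q^*$ in Wasserstein distance (Theorem 3.1). So an error as large as that of the entire $d\times d$ covariance matrix can fall on one prescribed entry (Corollary 4.2). The proof uses a coupling theorem for data-dependent rotations of a Gaussian sample (Theorem 3.2).
- ***Time scale and choice of estimator:*** For $N\gtrsim d^2$ and the Bures–Wasserstein kernel, the inflation appears at time of order $\sqrt N$ and no earlier (Theorem 4.3). If (1) is replaced by the average Hessian, every equilibrium for the same targets is exact (Theorem 4.4).

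**Table 1.** Error in the standard deviation of one coordinate, relative to $q^*$.

| Setting | Error |
|---|---|
| $N$ independent draws from $q^*$ | $\Theta(1/\sqrt N)$ |
| Gaussian target, equilibrium | $0$ [Liu and Wang, 2018] |
| Any well-conditioned target, $t=\infty$ | $O(d/\sqrt N)$ [3.1] |
| Hierarchical target, $t=\infty$ | $\Theta(d/\sqrt N)$ [4.1] |
| Hierarchical target, $N\gtrsim d^2$, $t\ll\sqrt N$ | $o(d/\sqrt N)$ [4.3] |
| Hierarchical target, Hessian estimator, equilibrium | $0$ [4.4] |

## 2 Preliminaries

We write $\langle f\rangle=N^{-1}\sum_if_i$ for an average over the particles. The Euclidean norm is $|\cdot|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants.

Throughout, $N\ge d+1$ and $V$ is $\mathcal C^2$, with $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$ and $\kappa=\beta/\alpha$. The optimal Gaussian is unique, and is characterized by (Lambert et al., 2022)
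$$\mathbb E_{q^*}[\nabla V]=0,\qquad\mathbb E_{q^*}[\nabla^2V]=(\Sigma^*)^{-1}.\tag{2}$$

**Bilinear Kernels and the Particle System.** The four kernels of Liu et al. (2023) have the form $K(x,y)=(x-o)^\top L(y-o)+1$. For $K_1,\dots,K_4$, the pair $(o,L)$ is respectively
$$(0,I),\qquad(\mu,I),\qquad(\mu,\Sigma^{-1}),\qquad\bigl(\mu,((1-\nu)\Sigma+\nu I)^{-1}\bigr),$$
where $\nu\in(0,1)$. The kernel $K_3$ is the Bures–Wasserstein kernel. In continuous time, their particle-based algorithm reads
$$\dot x_i=-HL(x_i-o)-\widehat m,\qquad\widehat m=\langle\nabla V(x)\rangle,\qquad H=\widehat\Gamma\Sigma-I+\widehat m(\mu-o)^\top.\tag{3}$$
Except in Theorem 4.4, $\widehat\Gamma$ is given by (1). Then $H=\langle\nabla V(x)(x-o)^\top\rangle-I$, and (3) is exactly ordinary SVGD with the kernel $K$.

The initial particles are i.i.d. from any nondegenerate Gaussian. They are therefore an affine image of i.i.d. vectors $\xi_i\sim\mathcal N(0,I)$. Let $\bar\xi$ and $\widehat C$ be the sample mean and covariance of the $\xi_i$, and set
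$$z_i=\widehat C^{-1/2}(\xi_i-\bar\xi),\qquad\text{so that}\quad\langle z\rangle=0,\quad\langle zz^\top\rangle=I.$$

**Gradient Flow on the Affine Group.** A *configuration* is a pair $p=(A,\mu)\in GL(d)\times\mathbb R^d$. It represents the particles $x_i=Az_i+\mu$, whose covariance is $\Sigma=AA^\top$. Define
$$F(A,\mu)=\langle V(Az+\mu)\rangle-\log|\det A|.$$
This is the empirical free energy of Galy-Fajou et al. (2021). Its mean-field limit depends on $A$ only through $AA^\top$, but $F$ also depends on the orthogonal factor of $A$.

An *equilibrium* is a critical point of $F$, i.e., a configuration with
$$\langle\nabla V(x)\rangle=0,\qquad\langle\nabla V(x)x^\top\rangle=I.\tag{4}$$
We call it *stable* if $\nabla^2F\succeq0$ there. The next theorem collects standard consequences of the gradient structure.

**Theorem 2.1.** *For each of $K_1,\dots,K_4$, the system (3) has a global solution $x_i^{(t)}=A_tz_i+\mu_t$. The curve $p_t=(A_t,\mu_t)$ is a gradient flow of $F$ for a Riemannian metric, which is Euclidean for $K_3$. It stays in a compact set, and its limit points are equilibria. If $V$ is semialgebraic, then almost surely $p_t$ converges to a stable equilibrium.*

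## 3 Accuracy of Gaussian–SVGD for Log-Concave Targets

We measure the error of a configuration by
$$D(A,\mu)=\mathcal W_2\bigl(\mathcal N(\mu,AA^\top),q^*\bigr),\qquad D_t=D(p_t).$$

**Theorem 3.1 (Upper bound).** *There is a random variable $\mathcal E$, depending only on $V$ and the $\xi_i$, with*
$$\mathbb E[\mathcal E^2]\le C\,\frac{(\kappa-1)^2}{\alpha}\,\frac{d^2}{N},$$
*such that every equilibrium satisfies $D\le\mathcal E$. In particular, $\limsup_{t\to\infty}D_t\le\mathcal E$ for all four kernels. For $K_3$, moreover, $D_t\le e^{-\alpha t}D_0+\mathcal E$ for all $t\ge0$.*

For a fixed orientation of the cloud, a bound of this order follows from strong convexity and a variance computation. The difficulty is that the algorithm chooses the orientation after seeing the sample. The next result shows that such a choice costs only $O(d^2)$ in total squared displacement, whatever the value of $N$.

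**Theorem 3.2 (Data-dependent rotations).** *Let $R\in O(d)$ be any measurable function of i.i.d. vectors $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_d)$. On an extension of the probability space there are i.i.d. vectors $\eta_1,\dots,\eta_N\sim\mathcal N(0,I_d)$ with*
$$\mathbb E\sum_{i=1}^N|R\xi_i-\eta_i|^2\le Cd^2.$$

## 4 Dynamics of Gaussian–SVGD for Hierarchical Targets

Write $x=(b,w)\in\mathbb R\times\mathbb R^n$, with $n=d-1$. Let $B$ be a symmetric $n\times n$ matrix with $\operatorname{tr}B=0$ and $\|B\|\le\lambda$. Fix a piecewise polynomial $\mathcal C^2$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,100]$ and $0$ on $[200,\infty)$. Our targets are
$$V(x)=\tfrac12|x|^2-h(x),\qquad h(x)=\frac{b\,w^\top Bw}{\sqrt d}\,\chi\Bigl(\frac{b^2}d\Bigr)\chi\Bigl(\frac{|w|^2}d\Bigr).\tag{5}$$
The cutoffs act only far in the tails. Apart from them, $w$ given $b$ is Gaussian with precision $I-2bB/\sqrt d$, so $b$ is a hyperparameter.

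We have $h(x)=d\,h_1(x/\sqrt d)$, where the gradient and Hessian of $h_1$ are bounded by $C\lambda$. Hence
$$|\nabla h|\le C\lambda\sqrt d,\qquad\|\nabla^2V-I\|\le C\lambda.\tag{6}$$
We always take $0<\lambda\le\lambda_0$, where $\lambda_0\le1/8$ is a sufficiently small absolute constant.

Under $\mathcal N(0,I)$, we have $\mathbb E[\nabla^2h]=0$ because $h$ is odd. Also $\mathbb E[\nabla_wh]=0$ because $h$ is even in $w$, and $\mathbb E[\partial_bh]=0$ because $\operatorname{tr}B=0$. By (2), $q^*=\mathcal N(0,I)$. By (6) and the Brascamp–Lieb and Cramér–Rao inequalities, the variance of $b$ under $\rho^*$ itself is $1+O(\lambda)$.

Limits are taken along any sequence with
$$d\to\infty,\qquad N/d\to\infty,\qquad N\le e^d.\tag{7}$$
The matrix $B$, the bound $\lambda$ and the Gaussian initializer may depend on $d$. We write $\sigma_t^2$ for the sample variance of the $b$-coordinates at time $t$.

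### 4.1 The Long-Time Limit

Let $\lambda_1(B)\le\dots\le\lambda_n(B)$ be the eigenvalues of $B$, and let $Q_{\rm sc}$ be the quantile function of the semicircle law on $[-2,2]$. Define
$$\mathsf c(B)=\sum_{k=1}^n\lambda_k(B)\int_{(k-1)/n}^{k/n}Q_{\rm sc}(u)\,du.$$
This is the largest covariance of any coupling between the spectral distribution of $B$ and the semicircle law.

The main example is $B_\pm=\lambda\operatorname{diag}(I_{\lfloor n/2\rfloor},-I_{\lfloor n/2\rfloor})$, padded with a zero if $n$ is odd. Since the semicircle law has mean absolute value $8/(3\pi)$, we have $\mathsf c(B_\pm)=(8/(3\pi)+o(1))\lambda$.

**Theorem 4.1 (Inflation law).** *Run (3) on the target (5), with any of $K_1,\dots,K_4$. The particles converge almost surely, and in the regime (7),*
$$\sigma_\infty-\frac1{\sigma_\infty}=\bigl(\mathsf c(B)+o_{\mathbb P}(\lambda)\bigr)\frac d{\sqrt N}.\tag{8}$$
*The same relation holds uniformly over all stable equilibria.*

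For $B=B_\pm$ and fixed $\lambda$, there are three regimes, with all limits in probability.

- If $N\gg d^2$, then $\sigma_\infty^2-1\sim\frac{8\lambda}{3\pi}\frac d{\sqrt N}$. This exceeds the Monte Carlo error by a factor of order $d$.
- If $d/\sqrt N\to r$, then $\sigma_\infty\to\frac{4\lambda r}{3\pi}+\bigl(1+(\frac{4\lambda r}{3\pi})^2\bigr)^{1/2}$.
- If $d\ll N\ll d^2$, then $\sigma_\infty^2\sim\frac{64\lambda^2}{9\pi^2}\frac{d^2}N\to\infty$.

The proof makes the following mechanism precise. The third-moment matrix $\langle b\,ww^\top\rangle$ vanishes in the mean-field limit. For a finite cloud, it has a semicircular spectrum of scale $\sigma\sqrt{d/N}$. Rotating $w$ changes neither the entropy nor the quadratic part of $V$. The cloud therefore turns until this noise matrix is aligned with $B$, which lowers $F$ by $\sigma\,\mathsf c(B)\,d/\sqrt N$. The gain is proportional to $\sigma$, and balancing it against $\sigma^2/2-\log\sigma$ gives (8).

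Together, Theorems 3.1 and 4.1 determine the worst-case error. Let $\mathcal V_\delta$ be the class of $\mathcal C^2$ potentials with $\|\nabla^2V-I\|\le\delta$. For such a potential, let $\sigma_t$ and $\sigma^*$ be the standard deviations of the first coordinate under the particles and under $q^*$.

**Corollary 4.2 (Sharp particle complexity).** *There is an absolute constant $C$ such that, for $0<\delta\le1/2$, $d\ge C$, $Cd\le N\le e^d$ and each of the four kernels,*
$$\frac{\delta^2d^2}{CN}\le\sup_{V\in\mathcal V_\delta}\mathbb E\Bigl[\liminf_{t\to\infty}(\sigma_t-\sigma^*)^2\Bigr]\le\sup_{V\in\mathcal V_\delta}\mathbb E\Bigl[\limsup_{t\to\infty}D_t^2\Bigr]\le\frac{C\delta^2d^2}N.$$

### 4.2 The Time Scale of the Inflation

Suppose that the particles are drawn from $q^*$ itself, so that the mean-field flow does not move.

**Theorem 4.3 (Delayed onset).** *Take $K_3$, the initializer $\mathcal N(0,I)$, and $B=B_\pm$ with $\lambda$ fixed. Assume (7) and $d^2=O(N)$.*

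1. *If $T=o(\sqrt N)$, then $\sup_{t\le T}|\sigma_t^2-1|=o_{\mathbb P}(d/\sqrt N)$.*
2. *With probability tending to one, $\sigma_t^2\ge1+c\lambda d/\sqrt N$ for all $t\ge2\sqrt N/\lambda$.*

The mean-field relaxation time for these targets is of order one. When $N\asymp d^2$, the reported variance thus stays at the correct value for arbitrarily many relaxation times, and then leaves it permanently.

**The Hessian Estimator.** Liu et al. (2023) also allow $\widehat\Gamma=\langle\nabla^2V(x)\rangle$ in (3). This matrix is symmetric. It has the same mean-field limit as (1), but very different equilibria.

**Theorem 4.4.** *Consider (3) with $\widehat\Gamma=\langle\nabla^2V(x)\rangle$ and the target (5). In the regime (7), with probability tending to one, a configuration is stationary if and only if $\mu=0$ and $\Sigma=I$.*

## 5 Discussion

**Other Related Works.** Up to centering, the flow for $K_2$ is $\dot A=(I-\langle\nabla V(x)x^\top\rangle)A$. For product targets, this is the natural gradient rule of independent component analysis (Amari et al., 1996; Cardoso and Laheld, 1996). Overfitting to a finite sample is well known in that field (Särelä and Vigário, 2003).

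The function $F$ is also a fixed-sample approximation of the variational objective (Giordano et al., 2024; Burroni et al., 2023). Giordano et al. show that the full-rank version degenerates when there are fewer draws than dimensions. The failure in Theorem 4.1 occurs far above that threshold, where $F$ is coercive.

**Sources of the Techniques.** The sorting property of local maxima of $O\mapsto\operatorname{tr}(BOPO^\top)$ is classical (Brockett, 1991). The semicircle law for one fixed direction in Lemma C.3 is a weighted version of the theorem of Bai and Yin (1988). The proof of Theorem 3.2 combines the semigroup method of Otto and Villani (2000) with a chaining of entropies in the spirit of Asadi et al. (2018).

**Limitations.** We work in continuous time. The discrete algorithm has the same nondegenerate fixed points, and a negative direction of $\nabla^2F$ makes a fixed point unstable at every step size. Our equilibrium bounds therefore apply to its stable fixed points, but we do not prove that it converges.

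The lower bound requires $Cd\le N\le e^d$, and the dependence on $\kappa$ is shown to be sharp only for bounded $\kappa$. It is a worst-case bound, and structured targets may need far fewer particles. Theorem 4.4 concerns only stationary points, and only the targets (5).

## 6 Conclusion

Particle-based Gaussian–SVGD optimizes over $d(d-1)/2$ rotational parameters that its mean-field limit does not have. These parameters fit the sampling noise, and the resulting error can concentrate on a single marginal. We computed this error asymptotically for hierarchical targets and showed that its order is the worst possible among well-conditioned targets. It remains to determine how many particles suffice in general when the torque is removed, for example by symmetrizing (1).

## Appendix A: Proofs for Section 2

**Proof of Theorem 2.1.** The particles $x_i=Az_i+\mu$ solve (3) exactly when
$$\dot A=-HLA,\qquad\dot\mu=-HL(\mu-o)-\widehat m.$$
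Write a tangent vector at $(A,\mu)$ as $(XA,\,X(\mu-o)+v)$, and give it the squared length $\operatorname{tr}(XL^{-1}X^\top)+|v|^2$. For $K_3$, this is the Euclidean metric.

The derivative of $F$ along this vector is $\operatorname{tr}(H^\top X)+\widehat m\cdot v$. The gradient therefore has $X=HL$ and $v=\widehat m$, as required. Moreover,
$$F\ge\tfrac\alpha4\bigl(\|A\|_F^2+|\mu|^2\bigr)-\log|\det A|-\mathrm{const},$$
so the sublevel sets of $F$ are compact in $GL(d)\times\mathbb R^d$. Hence the flow is global, and its limit points are critical.

Suppose that $V$ is semialgebraic. Then $F$ is definable in the o-minimal structure $\mathbb R_{\exp}$ (Wilkie, 1996). Let $F_\infty=\lim_tF(p_t)$. By Kurdyka (1998, Theorem 1), there is a positive increasing $\mathcal C^1$ function $\psi$ such that $|\nabla(\psi\circ(F-F_\infty))|\ge1$ wherever $F-F_\infty$ is positive and small. Our metric is comparable to the Euclidean one on compact sets. So for large $t$, the speed of $p_t$ is at most a constant times $-\frac d{dt}\psi(F(p_t)-F_\infty)$. The curve has finite length and converges.

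Finally, we use Lee et al. (2017, Theorem 2). For a $\mathcal C^1$ map with everywhere invertible differential, it states that the points converging to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply this to the time-one map of (3) on the open set $\{\Sigma\succ0\}\subset\mathbb R^{Nd}$. If $\nabla^2F$ has a negative eigenvalue at an equilibrium, the linearized flow has a positive eigenvalue there. Since the initial law has a density, the limit is almost surely stable. ∎

## Appendix B: Proofs for Section 3

Let $\gamma$ be the standard Gaussian measure on a Euclidean space. We use the inequality $\mathcal W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$ of Talagrand (1996).

**Lemma B.1.** *For every probability measure $\pi$ and every orthogonal map $O$,*
$$\mathcal W_2^2(\pi,O_\#\pi)\le16\,\|O-I\|\,\mathrm{KL}(\pi\|\gamma).$$

*Proof.* We may assume that $k=\mathrm{KL}(\pi\|\gamma)$ is finite and $O\ne I$. Talagrand's inequality and the triangle inequality give the bound $8k$, which suffices if $\|O-I\|\ge1$. Otherwise $O=e^\Omega$, with $\Omega$ antisymmetric and $\|\Omega\|\le2\|O-I\|$.

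Let $\pi_t$ be the Ornstein–Uhlenbeck evolution of $\pi$, and let $\mathcal I_t$ be its Fisher information relative to $\gamma$. Then $\mathcal I_t$ is nonincreasing, $\int_0^\infty\mathcal I_t\,dt=k$, and $\mathcal W_2(\pi,\pi_t)\le\int_0^t\mathcal I_s^{1/2}ds$ (Otto and Villani, 2000). Therefore
$$\mathcal W_2(\pi,\pi_t)\le\sqrt{tk},\qquad\mathcal I_t\le k/t.$$

Let $f_s$ be the density of $(e^{s\Omega})_\#\pi_t$, which is smooth and positive. Antisymmetry gives $\nabla\cdot(\Omega\nabla f_s)=0$, so
$$\partial_sf_s=-\nabla\cdot(f_s\,\Omega x)=-\nabla\cdot\bigl(f_s\,\Omega\nabla\log(f_s/\gamma)\bigr).$$
The last velocity field has $L^2(f_s)$ norm at most $\|\Omega\|\mathcal I_t^{1/2}$. This norm bounds the $\mathcal W_2$ speed of the curve (Ambrosio et al., 2008, Theorem 8.3.1). Hence
$$\mathcal W_2(\pi,O_\#\pi)\le2\sqrt{tk}+\|\Omega\|\sqrt{k/t}.$$
Taking $t=\|\Omega\|/2$ gives $\mathcal W_2^2(\pi,O_\#\pi)\le8\|\Omega\|k$. ∎

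**Proof of Theorem 3.2.** Let $\Xi\in\mathbb R^{d\times N}$ have columns $\xi_i$. For $k\ge0$, choose a $2^{-k}$-net $\mathcal N_k$ of $O(d)$ in the spectral norm, with $|\mathcal N_k|\le(1+2^{k+1})^{d^2}$. Let $R_k$ be a nearest point of $\mathcal N_k$ to $R$, and let $\pi_k$ be the law of $R_k\Xi$.

Partition the sample space according to the value $(Q,Q')$ of $(R_k,R_{k+1})$. Conditionally on a cell $E$, the law of $Q\Xi$ has relative entropy $\log(1/\mathbb P(E))$ with respect to $\gamma$. Left multiplication by $Q'Q^\top$ is an orthogonal map of $\mathbb R^{d\times N}$, within $2^{1-k}$ of the identity. Lemma B.1 and the joint convexity of $\mathcal W_2^2$ give
$$\mathcal W_2^2(\pi_k,\pi_{k+1})\le C2^{-k}\sum_E\mathbb P(E)\log\frac1{\mathbb P(E)}\le C(k+1)2^{-k}d^2.$$
In the same way, Talagrand's inequality gives $\mathcal W_2^2(\pi_0,\gamma)\le2\log|\mathcal N_0|\le Cd^2$.

Since $R_k\Xi\to R\Xi$ in $L^2$, summing the distances shows that the law of $R\Xi$ is within $Cd$ of $\gamma$. An optimal coupling supplies the $\eta_i$. ∎

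**Proof of Theorem 3.1.** Gradients and norms of pairs $(A,\mu)$ are Euclidean in this proof. For $R\in O(d)$, put $p^R=((\Sigma^*)^{1/2}R,\mu^*)$, and define
$$\mathcal E=\alpha^{-1}\max_{R\in O(d)}|\nabla F(p^R)|.$$

**Step I.** *Deterministic bounds.* Fix $p=(A,\mu)$. Every $R$ defines a coupling of the two Gaussians, so $D(p)\le|p-p^R|$. Let $T\succ0$ solve $T\Sigma^*T=AA^\top$, so that $T$ is the linear part of the optimal transport map. Then $A=T(\Sigma^*)^{1/2}R$ for an orthogonal $R$, and $D(p)=|p-p^R|$ for this $R$.

Along the segment from $p^R$ to $p$, the entropy term of $F$ is $-\log\det((1-s)I+sT)$ plus a constant, which is convex. The potential term is $\alpha$-strongly convex, because the $z_i$ are whitened. Consequently,
$$\nabla F(p)\cdot(p-p^R)\ge\max\bigl\{\alpha D^2-\alpha\mathcal ED,\ F(p)-F(p^R)\bigr\}.\tag{9}$$
At an equilibrium, this gives $D\le\mathcal E$.

For $K_3$, the function $D_t$ is locally Lipschitz. With $R=R_t$ chosen as above, it satisfies
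$$\tfrac12\tfrac d{dt}D_t^2\le-\nabla F(p_t)\cdot(p_t-p^{R_t})\quad\text{for almost every }t.\tag{10}$$
Together with (9), this yields $D_t\le e^{-\alpha t}D_0+\mathcal E$.

**Step II.** *The size of $\mathcal E$.* Put
$$g(y)=\nabla V\bigl(\mu^*+(\Sigma^*)^{1/2}y\bigr)-(\Sigma^*)^{-1/2}y.$$
By (2), $g$ is $\ell$-Lipschitz with $\ell=(\beta-\alpha)/\sqrt\alpha$. By (2) and Gaussian integration by parts, $\mathbb E[g(\eta)]=0$ and $\mathbb E[g(\eta)\eta^\top]=0$ for $\eta\sim\mathcal N(0,I)$.

Choose a maximizer $R$ in the definition of $\mathcal E$ measurably, and let $y_i=Rz_i$. Since $\langle y\rangle=0$ and $\langle yy^\top\rangle=I$,
$$\alpha^2\mathcal E^2=\|\langle g(y)y^\top\rangle\|_F^2+|\langle g(y)\rangle|^2.$$
The matrix $N\widehat C$ is Wishart with $N-1$ degrees of freedom. Hence
$$\mathbb E\langle|z-\xi|^2\rangle=\mathbb E\bigl[\|\widehat C^{1/2}-I\|_F^2+|\bar\xi|^2\bigr]\le\mathbb E\bigl[\|\widehat C-I\|_F^2+|\bar\xi|^2\bigr]\le\frac{3d^2}N.\tag{11}$$
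Theorem 3.2 therefore gives i.i.d. standard Gaussians $\eta_i$ such that $\delta^2:=\langle|y-\eta|^2\rangle$ has mean at most $Cd^2/N$. Also $\mathbb E[\delta^4]\le Cd^2$, because $\delta^2\le2d+2\langle|\eta|^2\rangle$.

Let $G$ have columns $g(\eta_i)$, and set $s=\|G\|/\sqrt N$. Write
$$g(y)y^\top-g(\eta)\eta^\top=(g(y)-g(\eta))y^\top+g(\eta)(y-\eta)^\top.$$
The inequality $\|XY^\top\|_F\le\|X\|_F\|Y\|$ then gives
$$\alpha\mathcal E\le(2\ell+s)\delta+\|\langle g(\eta)\eta^\top\rangle\|_F+|\langle g(\eta)\rangle|.$$
The last two terms are norms of averages of independent centered variables. Since $|g(\eta)|\le\ell(|\eta|+\sqrt d)$, their second moments are at most $C\ell^2d^2/N$.

For unit vectors $u$ and $v$, the variable $u^\top Gv$ is a centered $\ell$-Lipschitz function of the $\eta_i$. Gaussian concentration and a net argument give $\mathbb P(\|G\|>C\ell(\sqrt N+t))\le2e^{-t^2}$. Thus $\mathbb E[(s-C\ell)_+^4]\le C\ell^4/N^2$, and
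$$\mathbb E[s^2\delta^2]\le C\ell^2\,\mathbb E[\delta^2]+2\bigl(\mathbb E[(s-C\ell)_+^4]\,\mathbb E[\delta^4]\bigr)^{1/2}\le C\ell^2d^2/N.$$
Since $\ell^2/\alpha^2=(\kappa-1)^2/\alpha$, the proof is complete. ∎

## Appendix C: Estimates for the Initial Sample

We work in the regime (7), and $a$ ranges over unit vectors in $\mathbb R^d$. Standard Gaussian estimates (Vershynin, 2018) show that, with probability tending to one,
$$\max_i|\xi_i|\le3\sqrt d,\qquad\|\Xi\|\le2\sqrt N,\qquad|\bar\xi|+\|\langle\xi\xi^\top\rangle-I\|+\|\widehat C^{-1/2}-I\|\le C\sqrt{d/N}.\tag{12}$$

**Lemma C.1.** *Let $\tau=2\sqrt{\log(N/d)}$. With probability tending to one,*
$$\max_i|z_i|\le4\sqrt d,\qquad\sup_a\sum_i(|a\cdot z_i|-\tau)_+^2\le10d.$$

*Proof.* The first bound follows from (12). For the second, let $\tau_0=\tau/\sqrt2$ and
$$f(\Xi)=\sup_a\Bigl(\sum_i(|a\cdot\xi_i|-\tau_0)_+^2\Bigr)^{1/2}=\sup_{a,\ |y|\le1}\bigl(a^\top\Xi y-\tau_0\|y\|_1\bigr).$$
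We have $\|ay^\top-a'y'^\top\|_F^2\le|a-a'|^2+|y-y'|^2$. We apply the Sudakov–Fernique inequality for Gaussian processes with equal means (Adler and Taylor, 2007). It bounds $\mathbb Ef$ by the same expected supremum with $a^\top\Xi y$ replaced by $g\cdot a+g'\cdot y$, for independent standard Gaussian vectors $g,g'$. Hence
$$\mathbb Ef\le\sqrt d+\bigl(N\,\mathbb E(|g_1'|-\tau_0)_+^2\bigr)^{1/2}\le\sqrt d+\bigl(Ne^{-\tau_0^2/2}\bigr)^{1/2}=2\sqrt d.$$
As $f$ is $1$-Lipschitz, $f\le3\sqrt d$ with probability tending to one. Finally, (12) gives $a\cdot z_i=a'\cdot\xi_i+o(1)$ with $a'=\widehat C^{-1/2}a$ and $|a'|=1+o(1)$, uniformly in $a$ and $i$. ∎

Define the slices of the third-moment tensor
$$S_a=\sqrt{N/d}\;\langle(a\cdot z)\,zz^\top\rangle,\qquad Y_a=\sqrt{N/d}\;\langle(a\cdot\xi)(\xi\xi^\top-I)\rangle.$$
A direct computation gives
$$\mathbb E[(Y_a)_{kl}^2]=\frac{1+2a_k^2+2a_l^2}d\quad(k\ne l),\qquad\mathbb E[(Y_a)_{kk}^2]\le\frac Cd.\tag{13}$$
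The dynamics chooses the direction $a$, so we need estimates that hold for all directions at once.

**Lemma C.2 (From one direction to all).** *Let $\Psi=\Psi_d$ be a deterministic function of a symmetric matrix, with $|\Psi(S)-\Psi(S')|\le\|S-S'\|_*/d$. Suppose that for all large $d$ and every $a$, we have $\mathbb P(\Psi(Y_a)\le m)\ge1/5$. Then $\sup_a\Psi(S_a)\le m+o_{\mathbb P}(1)$.*

*Proof.* **Step I.** We claim that, with probability tending to one,
$$\Bigl\|\sum_iu_i(\xi_i\xi_i^\top-I)\Bigr\|_*\le C\sqrt d\,(d+\sqrt N)\,|u|\quad\text{for all }u\in\mathbb R^N.\tag{14}$$
Fix $|u|\le1$ and a symmetric $X$ with $\|X\|\le1$. The function $f(\Xi)=\sum_iu_i(\xi_i^\top X\xi_i-\operatorname{tr}X)$ is centered, with variance at most $2d$. It is $6\sqrt d$-Lipschitz on the convex set $\mathcal K=\{\max_i|\xi_i|\le3\sqrt d\}$.

Since $\mathbb P(\mathcal K)\to1$, a Lipschitz extension of $f|_{\mathcal K}$ has median $O(\sqrt d)$. Gaussian concentration gives $\mathbb P(\mathcal K\cap\{|f|>C\sqrt d\,t\})\le2e^{-t^2}$ for $t\ge1$. A union bound over $1/4$-nets for $u$ and $X$, which contain at most $9^{N+d^2}$ pairs, proves (14).

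**Step II.** Let $\mathcal G$ be the set of samples satisfying (12) and (14). For $\Xi,\Xi'\in\mathcal G$,
$$\sqrt{Nd}\,\bigl(Y_a(\Xi)-Y_a(\Xi')\bigr)=\sum_i(a\cdot\xi_i)(\xi_i\xi_i^\top-\xi_i'\xi_i'^\top)+\sum_i\bigl(a\cdot(\xi_i-\xi_i')\bigr)(\xi_i'\xi_i'^\top-I).$$
The first sum has nuclear norm at most $6\sqrt d\sum_i|a\cdot\xi_i|\,|\xi_i-\xi_i'|\le12\sqrt{Nd}\,\|\Xi-\Xi'\|_F$. The second is bounded by (14). Therefore
$$\|Y_a(\Xi)-Y_a(\Xi')\|_*/d\le\ell_d\,\|\Xi-\Xi'\|_F,\qquad\ell_d=C(d^{-1}+N^{-1/2})=o(d^{-1/2}).$$

**Step III.** Fix $0<\epsilon\le1/2$ and an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^d$ points. Each set $\mathcal G_a=\mathcal G\cap\{\Psi(Y_a)\le m\}$ has probability at least $1/10$. By Gaussian concentration,
$$\mathbb P\bigl(\operatorname{dist}(\Xi,\mathcal G_a)>k\sqrt d\bigr)\le10e^{-k^2d/4}.$$
Take $k=k(\epsilon)$ large. A union bound and Step II show that, with probability tending to one, $\Psi(Y_a)\le m+o(1)$ at every point of the net.

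By (13), this argument applies to $\Psi=\|\cdot\|_*/d$ with $m=2$. Since $Y_a$ is linear in $a$, it gives $\sup_a\|Y_a\|_*\le5d$ with probability tending to one. For general $\Psi$, linearity then gives $\sup_a\Psi(Y_a)\le m+5\epsilon+o(1)$, and $\epsilon$ is arbitrary.

**Step IV.** With $a'=\widehat C^{-1/2}a$, expanding the centered third moment gives
$$\widehat C^{1/2}S_a\widehat C^{1/2}=Y_{a'}-\sqrt{N/d}\,\Bigl[(a'\cdot\bar\xi)\bigl(\langle\xi\xi^\top\rangle-I\bigr)+\widehat Ca'\bar\xi^\top+\bar\xi a'^\top\widehat C\Bigr].$$
By (12), the subtracted term has nuclear norm $O(d\sqrt{d/N}+1)=o(d)$. Using (12) again, together with $\sup_a\|Y_a\|_*\le5d$, we obtain $\sup_a\|S_a-Y_a\|_*=o_{\mathbb P}(d)$. ∎

For a symmetric matrix $S$, let $\Delta(S)$ be the $\mathcal W_1$ distance from its spectral distribution to the semicircle law. By Lidskii's inequality, $\sum_k|\lambda_k(S)-\lambda_k(S')|\le\|S-S'\|_*$. So $\Delta$ is an admissible function in Lemma C.2.

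Let $\Pi_\pm$ be the coordinate projections onto the $\pm\lambda$ eigenspaces of $B_\pm$. We regard them as acting on $\mathbb R^n$ or $\mathbb R^d$, according to context.

**Lemma C.3.** *Uniformly in $a$,*
$$\Delta(S_a)=o_{\mathbb P}(1),\qquad\operatorname{tr}\bigl((\Pi_+-\Pi_-)S_a\bigr)=o_{\mathbb P}(d),\qquad\|\Pi_+S_a\Pi_++\Pi_-S_a\Pi_-\|_*\le(0.8+o_{\mathbb P}(1))\,d.$$

*Proof.* We verify the hypothesis of Lemma C.2 in each case.

For the second claim, $\operatorname{tr}((\Pi_+-\Pi_-)Y_a)$ has second moment $O(1)$. For the third, let $\Psi$ be the stated nuclear norm divided by $d$. Then (13) gives $\mathbb E[\Psi(Y_a)^2]\le1/2+o(1)$. Markov's inequality applies because $0.5/0.8^2<4/5$.

For the first claim, rotation invariance reduces the task to showing $\Delta(Y_{e_1})\to0$ in probability. Write $\xi_i=(c_i,\eta_i)$. By (13), the first row and column of $Y_{e_1}$ contribute $O_{\mathbb P}(1)$ to its nuclear norm. It remains to treat
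$$Y'=(Nd)^{-1/2}\sum_ic_i(\eta_i\eta_i^\top-I_n).$$
Condition on the $c_i$. By the law of large numbers, we may assume $\langle c^2\rangle\to1$ and $\langle|c|^k\rangle=O(1)$ for each $k$.

Expand $\mathbb E[n^{-1}\operatorname{tr}Y'^k]$ over closed walks $j_1,i_1,j_2,\dots,i_k,j_1$ that alternate between coordinates $j$ and sample indices $i$. A term vanishes unless every edge is traversed an even number of times and every visited sample index occurs at least twice. Suppose that such a walk visits $v$ sample indices and $f$ coordinates. Then $v\le k/2$ and $v+f\le k+1$, and walks of this type contribute
$$O\bigl((d/N)^{k/2-v}\,d^{\,v+f-k-1}\bigr).$$
Only the case $v=k/2$, $f=k/2+1$ survives. These walks traverse a tree in which every sample index has degree two, and each has weight $\prod_ic_i^2$ over its sample indices. Erasing those vertices identifies their shapes with rooted plane trees having $k/2$ edges. So the even moments converge to the Catalan numbers, and the odd moments converge to zero.

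Resampling one coordinate of all the $\eta_i$ changes one row and column of $Y'$. This changes the spectral distribution function by at most $2/n$. The bounded differences inequality now gives weak convergence in probability to the semicircle law. The bounded second moment upgrades this to convergence in $\mathcal W_1$. ∎

## Appendix D: Proofs for Section 4

Put $r=d/\sqrt N$, so that $r=o(\sqrt d)$, and fix $M\ge1$. We work on the event that the conclusion of Lemma C.1 holds, that the normalized errors in Lemma C.3 lie below a deterministic sequence tending to zero, and that $\mathcal E\le Mr$.

By Theorem 3.1 and (6), this event has probability at least $1-C/M^2-o(1)$. It suffices to prove each asymptotic statement on it and then let $M\to\infty$. Below, $o(\cdot)$ and $O(\cdot)$ may depend on $M$, but not on the configuration or the time. For matrices, they refer to the nuclear norm.

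For a configuration $(A,\mu)$, write
$$\mu=(\bar b,\bar w),\qquad b_i=\bar b+\sigma\,a\cdot z_i,\qquad w_i=\bar w+Uz_i,$$
where $|a|=1$ and $\sigma>0$. With $\phi(s)=s\chi(s^2)$, define
$$W=\langle ww^\top\rangle,\qquad P=\langle\phi(b/\sqrt d)\,ww^\top\rangle,\qquad P_1=d^{-1/2}\langle(b-\bar b)\,ww^\top\rangle.$$
The gradient $\nabla_wh$ has the form $(s_1B+s_2I)w$, with scalar functions $|s_1|\le C$ and $|s_2|\le C\lambda$. For small $\lambda_0$, every configuration therefore satisfies
$$\|\langle\nabla_wh\;w^\top\rangle\|\le\|W\|/4.\tag{15}$$

Let $S_a'$ be $S_a$ with its eigenvalues clipped to $[-2,2]$. Lemma C.3 gives $S_a=S_a'+o(d)$ and $\Delta(S_a')=o(1)$. For a symmetric $n\times n$ matrix $S$, set
$$\Lambda(S)=\sum_k\lambda_k(B)\lambda_k(S).$$
This function is $\lambda$-Lipschitz in the nuclear norm. It is unchanged by adding a multiple of $I$, and it satisfies $|\Lambda(S)/n-\mathsf c(B)|\le\lambda\Delta(S)$.

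Call a configuration *tame* if $\|W\|\le2$ and $D\le2Mr$. Here $D^2=\|A-R\|_F^2+|\mu|^2$, where $R$ is the orthogonal polar factor of $A$.

**Lemma D.1.** *For a tame configuration, $h=\phi(b/\sqrt d)\,w^\top Bw$ near every particle. Moreover,*
$$P=P_1+\bar b\,W/\sqrt d+o(\sigma r),\tag{16}$$
$$\sqrt d\,\langle\partial_bh\rangle=\operatorname{tr}(BW)+o(\lambda\sigma r),\qquad\langle(b-\bar b)\,\partial_bh\rangle=\operatorname{tr}(BP_1)+o(\lambda\sigma r).\tag{17}$$
*For every $O\in O(d)$, with $O_w$ denoting its last $n$ rows,*
$$\bigl\|P_1-\sigma N^{-1/2}O_wS_a'O_w^\top\bigr\|_*\le\sigma r\bigl(5\|A-O\|_F/\sqrt d+o(1)\bigr).\tag{18}$$
*Consequently, for large $d$,*
$$\|P_1\|_*\le3\sigma r,\qquad\Lambda(P_1)=\sigma r\bigl(\mathsf c(B)+o(\lambda)\bigr).\tag{19}$$

*Proof.* Since $W=UU^\top+\bar w\bar w^\top$, both $\|U\|$ and $|\bar w|$ are at most $\sqrt2$. Lemma C.1 then gives $|w_i|<10\sqrt d$, so the cutoff in $w$ is inactive.

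The cutoff in $b$ acts only on $J=\{i:|b_i|>10\sqrt d\}$. Tameness gives $\sigma\le1+2Mr$ and $|\bar b|\le2Mr$. By (7), $\tau\le2\sqrt d$ and $r\tau=o(\sqrt d)$. Hence $|\bar b|+\sigma\tau\le3\sqrt d$ for large $d$.

It follows that $\sigma(|a\cdot z_i|-\tau)\ge|b_i|/2$ for $i\in J$. Lemma C.1 yields $\sum_{i\in J}b_i^2\le40\sigma^2d$, and so
$$\frac1N\sum_{i\in J}\frac{|b_i|}{\sqrt d}\,|w_i|^2\le\frac{C\sigma^2d}N=\sigma r\cdot\frac{C\sigma}{\sqrt N}=o(\sigma r).$$
If $\phi$ were the identity, (16) and (17) would hold with no error. Their actual errors are bounded by $C$ and $C\lambda$ times the last display, respectively.

Next, expanding $P_1$ gives
$$P_1=\sigma N^{-1/2}US_aU^\top+\sigma d^{-1/2}\bigl(Ua\bar w^\top+\bar wa^\top U^\top\bigr).$$
The second term is $o(\sigma r)$ because $|\bar w|\le2Mr$. Replacing $S_a$ by $S_a'$ also costs $o(\sigma r)$. Finally,
$$\|US_a'U^\top-O_wS_a'O_w^\top\|_*\le2(\sqrt2+1)\sqrt d\,\|U-O_w\|_F.$$
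This proves (18).

For (19), take $O=R$, so that $\|A-O\|_F=o(\sqrt d)$. The matrix $R_wS_a'R_w^\top$ is a principal submatrix of $RS_a'R^\top$. It has norm at most $2$, and eigenvalue interlacing gives $\Delta(R_wS_a'R_w^\top)=o(1)$. ∎

**Proof of Theorem 4.1.** The potential (5) is semialgebraic. By Theorem 2.1, it suffices to consider an arbitrary stable equilibrium.

**Step I.** *The equilibrium is tame.* Theorem 3.1 gives $D\le Mr$. The $ww$-block of (4) is $W-I=\langle\nabla_wh\,w^\top\rangle$, so (15) gives $\|W\|\le4/3$. By Lemma D.1, the equations (4) now imply
$$W-I=2BP,\qquad\sqrt d\,\bar b=\operatorname{tr}(BW)+o(\lambda\sigma r),\qquad\sigma^2-1=\operatorname{tr}(BP_1)+o(\lambda\sigma r).\tag{20}$$

**Step II.** *The mean contributes only a scalar to $P$.* Since $\operatorname{tr}B=0$, the first two equations in (20) give
$$\sqrt d\,|\bar b|\le2\lambda^2\|P\|_*+\sigma r.$$
By (16) and (19), $\|P\|_*\le4\sigma r+2\sqrt d\,|\bar b|$. Hence $\|P\|_*\le8\sigma r$ and $\|W-I\|_*\le2\sigma r$. As $\bar b=o(\sqrt d)$, equation (16) becomes
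$$P=P_1+\bar b\,I/\sqrt d+o(\sigma r).\tag{21}$$

**Step III.** *Stability sorts the spectrum.* Replace every $w_i$ by $Ow_i$, with $O\in SO(n)$. This gives another configuration, with the same $b_i$, $|w_i|$ and $|\det A|$. Along this family,
$$F=\mathrm{const}-\operatorname{tr}(BOPO^\top).\tag{22}$$
Stationarity at $O=I$ gives $BP=PB$. Take a common orthonormal eigenbasis, with eigenvalues $\beta_k$ for $B$ and $\pi_k$ for $P$. A rotation by the angle $s$ in the $(k,l)$-plane changes $F$ by
$$(\beta_k-\beta_l)(\pi_k-\pi_l)\sin^2s.$$
Stability forces all these coefficients to be nonnegative. The two spectra are therefore ordered in the same way, and $\operatorname{tr}(BP)=\Lambda(P)$.

**Step IV.** Both sides of the last identity are $\lambda$-Lipschitz in the nuclear norm, and both ignore multiples of $I$. Thus (21) gives $\operatorname{tr}(BP_1)=\Lambda(P_1)+o(\lambda\sigma r)$. By (19) and (20),
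$$\sigma^2-1=\sigma r\bigl(\mathsf c(B)+o(\lambda)\bigr).$$
Dividing by $\sigma$ proves (8). ∎

**Proof of Corollary 4.2.** The last inequality is Theorem 3.1. The middle one follows by projecting onto the first coordinate.

For the first, take $B=B_\pm$ with $\lambda=c\delta$, so that $V\in\mathcal V_\delta$ by (6). If $\sigma-1/\sigma>0$, then $\sigma-1\ge(\sigma-1/\sigma)/2$. Theorem 4.1 therefore gives $\mathbb P(\sigma_\infty-1\ge\lambda r/4)\to1$ along every sequence satisfying (7). Since the sequence is arbitrary, this probability is at least $1/2$ whenever $d$ and $N/d$ exceed an absolute constant and $N\le e^d$. ∎

**Proof of Theorem 4.3.** Here $r=O(1)$ and $p_0=(\widehat C^{1/2},\bar\xi)$. Put $u=\operatorname{tr}(BW)/\sqrt d$. By (11), (12) and Chebyshev's inequality, we may add the following conditions to our event:
$$D_0\le Mr,\qquad\|A_0-I\|\le\tfrac12,\qquad\|W_0\|\le\tfrac32,\qquad|\sigma_0^2-1|+|\bar b_0|+|u_0|\le M/\sqrt N=o(r).$$

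**Step I.** *Estimates valid at all times.* For $K_3$, equation (3) gives
$$\dot\mu=-\langle\nabla V\rangle,\qquad\tfrac d{dt}\langle xx^\top\rangle=2I-\langle\nabla V\,x^\top\rangle-\langle x\,\nabla V^\top\rangle.$$
By (15), $\dot W=2(I-W)+E$ with $\|E\|\le\|W\|/2$. As long as $\|W\|\le2$, variation of constants gives $\|W\|\le3/2$. So the latter bound holds for all $t$.

Theorem 3.1 gives $D_t\le2Mr$. The whole trajectory is therefore tame, with $\sigma=O(1)$ and $\|W-I\|_F=O(r)$. Lemma D.1 now gives $E=2(BP+PB)$, and
$$\dot{\bar b}=-\bar b+u+o(r),\qquad|\dot u+2u|=4|\operatorname{tr}(B^2P)|/\sqrt d\le8\lambda^2|\bar b|+o(r).$$
Thus $\sup_t|\bar b|\le\sup_t|u|+o(r)\le4\lambda^2\sup_t|\bar b|+o(r)$, so $\bar b=o(r)$ uniformly in time. It follows that (21) holds at all times. We also obtain
$$\langle h\rangle=\operatorname{tr}(BP_1)+o(r)=O(r),\qquad\tfrac12\tfrac d{dt}\sigma^2=1-\sigma^2+\langle h\rangle+o(r).\tag{23}$$

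**Step II.** *No inflation before time $\sqrt N$.* Write $F=F_0-\langle h\rangle$, where
$$F_0=\tfrac12\|A\|_F^2+\tfrac12|\mu|^2-\log|\det A|\ge d/2.$$
Initially, $F_0\le d/2+CD_0^2$. By (23), the total decrease of $F$ along the trajectory is $O(r)$. For a Euclidean gradient flow,
$$|p_t-p_s|^2\le(t-s)\bigl(F(p_s)-F(p_t)\bigr).\tag{24}$$
Hence $\|A_t-I\|_F=o(\sqrt d)$ for $t\le T=o(\sqrt N)$.

Consider any tame configuration with $\|A-I\|_F=o(\sqrt d)$. Then (18) with $O=I$ and the second claim of Lemma C.3 give $\operatorname{tr}(BP_1)=o(r)$. Part 1 now follows from (23).

**Step III.** *The initial excess energy disappears.* Let $t_0=N^{1/4}$, and let $R_t$ be the polar factor of $A_t$. For $t\le t_0$, the configuration $(R_t,0)$ is tame, and $\|R_t-I\|_F=o(\sqrt d)$. By (16) and Step II, $F(R_t,0)=d/2+o(r)$.

Integrate (10) over $[0,t_0]$, using the second bound in (9) and the monotonicity of $F$. This gives
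$$F(p_{t_0})\le d/2+o(r)+D_0^2/(2t_0)=d/2+o(r).$$
For $t\ge t_0$, we therefore have
$$\langle h\rangle\ge d/2-F(p_t)\ge F(p_{t_0})-F(p_t)-o(r).\tag{25}$$
In particular, (23) and Part 1 give $\sigma_t^2\ge1-o(r)$ at all times.

**Step IV.** *The torque lowers the energy.* By the first claim of Lemma C.3, $\|S_a'\|_*=(8/(3\pi)+o(1))d$, and $8/(3\pi)>0.848$. At most two coordinates lie outside the ranges of $\Pi_\pm$. The third claim of that lemma and the triangle inequality therefore give
$$\|\Pi_+S_a'\Pi_-\|_*\ge d/50.$$
Suppose that $\|A_t-I\|_F\le\sqrt d/1000$. Then (18) and (21) give $\|\Pi_+P\Pi_-\|_*\ge\sigma r/100$, and so $\|BP-PB\|_*\ge\lambda\sigma r/50$.

An infinitesimal rotation of $w$ by an antisymmetric $\Omega$ has squared Euclidean length $\operatorname{tr}(\Omega W\Omega^\top)\le2\|\Omega\|_F^2$. Differentiating (22), we find
$$|\nabla F(p_t)|^2\ge\tfrac12\|BP-PB\|_F^2\ge\frac{\|BP-PB\|_*^2}{2d}\ge\frac{c\lambda^2r}{\sqrt N}.$$

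Let $t_1=t_0+\sqrt N/\lambda$. If $\|A_t-I\|_F\le\sqrt d/1000$ throughout $[t_0,t_1]$, this bound shows that $F$ decreases by at least $c\lambda r$ on that interval. Otherwise $A_t$ moves by at least $\sqrt d/2000$ from $A_{t_0}$, and (24) gives the same conclusion.

By (25), $\langle h\rangle\ge c\lambda r-o(r)$ for all $t\ge t_1$. Equation (23) then gives $\sigma_t^2\ge1+c\lambda r/2$ for all $t\ge t_1+1$. This proves Part 2. ∎

**Proof of Theorem 4.4.** Work on the event $\max_i|z_i|\le4\sqrt d$. By (3), stationarity is equivalent to
$$\mu=\langle\nabla h\rangle,\qquad\Sigma^{-1}=I-\langle\nabla^2h\rangle.$$
For small $\lambda_0$, (6) then gives $|\mu|\le\sqrt d$ and $\|\Sigma\|\le2$. Hence $|x_i|<10\sqrt d$, and $h$ equals the cubic $b\,w^\top Bw/\sqrt d$ near every particle.

The Hessian of this cubic is linear, so $I-\Sigma^{-1}=\nabla^2h(\mu)$. This matrix has Frobenius norm at most $2\lambda|\mu|$. Thus $\|\Sigma-I\|_F\le4\lambda|\mu|$. The equation for the mean reads
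$$\sqrt d\,\bar b=\operatorname{tr}\bigl(B(\Sigma_{ww}-I)\bigr)+\bar w^\top B\bar w,\qquad\sqrt d\,\bar w=2B(\Sigma_{wb}+\bar b\bar w).$$
It follows that
$$|\mu|\le3\lambda\bigl(\|\Sigma-I\|_F+|\mu|\bigr)\le3\lambda(4\lambda+1)|\mu|.$$
Since $\lambda\le1/8$, this forces $\mu=0$, and then $\Sigma=I$.

Conversely, if $\mu=0$ and $\Sigma=I$, all particles lie in the cubic region, and the same formulas verify stationarity. ∎
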